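# In-context Stochastic Gradient Descent by Updating Only the Query: A Short Proof for Hybrid Mamba-2

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *In-context Stochastic Gradient Descent with Hybrid Mamba-2 and Linear Self-Attention* says that $l$ hybrid layers simulate $l$ steps of stochastic gradient descent (SGD) on a linear regression prompt. We prove it from one choice of gates and one algebraic identity. The context stays fixed, and the query passes through the transposed SGD steps in reverse order. The proof covers every step size, accuracy and number of epochs, with parameters that do not depend on the prompt. We also show that the depth must be fixed in advance: no model follows SGD to arbitrary accuracy at all of its layers at once.

## 1 Introduction

In-context learning (ICL) is often studied by constructing weights whose forward pass runs a learning algorithm (von Oswald et al., 2023; Ahn et al., 2023). Anonymous (n.d.), which we call *the source*, takes this approach to models that alternate the state space duality (SSD) layer of Mamba-2 (Dao & Gu, 2024) with linear self-attention (LSA). Its main result, Theorem 5.1 there, is that these hybrids implement SGD.

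The difficulty is that an SSD layer has no value matrix, so it moves the features whenever it moves the labels. The source tries to cancel this motion with the LSA layer. That requires four remainder estimates and an invariant for every token.

We use the motion instead. Acting on the query alone, the joint update of feature and label is exactly the transpose of an SGD step. Transposition reverses products, so we visit the examples backwards, and nothing has to be cancelled.

Section 4 chooses the gates and section 5.1 proves the theorem. These two parts contain the whole argument. Section 5.2 compares the result with the wording of the source. Our contributions are:

- A short proof that $l$ layers reproduce $l$ steps of SGD to any accuracy, for any step size and any order of the examples.
- The observation that the SSD layers suffice, since every LSA layer in the construction is the identity.
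- An account of the reading in which all intermediate layers must follow SGD. It holds with error $O(\eta^2)$ per step, where $\eta$ is the step size, and is false with arbitrarily small error.

## 2 Related Work

**Transformers and ICL.** Von Oswald et al. (2023) and Ahn et al. (2023, Lemma 1) obtain multi-step gradient descent from LSA by storing residuals in the context labels, with a value matrix that protects the features. We borrow their key–query matrix and their convention that the prediction is minus the query's label entry. Moving the features together with the labels appears in the GD++ algorithm of von Oswald et al., and Vladymyrov et al. (2024) derive the implicit weight vector for such updates. Ding et al. (2024) relate the stationary points of deep causal LSA to online gradient descent.

**State space models and ICL.** Apart from the source, the closest work is Li et al. (2025), who show that products of gates act as sample weights; see also Li et al. (2024). Our gates are an extreme case of this idea, and using the SSD mask to select an example is the source's proposal. The multi-layer theorem of Li et al. (2025) needs a value matrix that keeps only the label, and it yields $n$ coupled trajectories. Jiang et al. (2025) show that a trained Mamba model performs a variant of online gradient descent. We know of no argument for the source's theorem other than its own.

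**Reversing the order.** Evaluating a linear functional of an iteration by running the transposed steps backwards is the classical adjoint method (Griewank & Walther, 2008). Dherin et al. (2025) study SGD steps composed in reverse for their stability. What we add is that a causal SSD layer can perform the transposed step while leaving the context intact. Our proofs use no result from these papers.

## 3 Preliminaries

We use the model of the source, written one token at a time.

### 3.1 In-context learning

A prompt $Z=[z_1,\dots,z_{n+1}]$ consists of context tokens $z_i=(x_i;y_i)\in\mathbb R^{d+1}$ for $i\in[n]$ and a query $z_{n+1}=(x_{n+1};0)$. It is *$R$-bounded* if all $\|z_i\|\le R$; the source also assumes bounded data. It is *noiseless* if $y_i=\langle w,x_i\rangle$ for some $w$ and all $i\in[n]$.

Let $\mathcal L_t(w)=\frac12(\langle w,x_t\rangle-y_t)^2$. Given a step size $\eta$ and indices $t_0,\dots,t_{l-1}\in[n]$, an *$\epsilon$-SGD sequence* is a sequence $w_0,\dots,w_l$ with

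$$
w_0=0,\qquad w_{k+1}=w_k-\eta\nabla\mathcal L_{t_k}(w_k)+\epsilon_k,\qquad \|\epsilon_k\|\le\epsilon .
$$

As in the source, the errors may depend on the whole prompt. We write $\bar w_k$ for the exact iterates, for which all $\epsilon_k=0$. The source treats noiseless prompts and the cyclic order $t_k\equiv k\pmod n$.

### 3.2 Linear self-attention

A causal LSA layer has parameters $P,Q\in\mathbb R^{(d+1)\times(d+1)}$ and acts by

$$
z_i\mapsto z_i+\frac1n\sum_{j\le i}(z_j^\top Qz_i)\,Pz_j .
$$

### 3.3 Mamba-2

An SSD layer has a matrix $S\in\mathbb R^{(d+1)\times(d+1)}$ and gates $a_2,\dots,a_{n+1}\in\mathbb R$. These are free parameters, as in Definition 3.2 of the source. It acts by

$$
z_i\mapsto z_i+\frac1n\sum_{j\le i}L_{ji}\,(z_j^\top Sz_i)\,z_j,\qquad L_{ji}=a_{j+1}\cdots a_i,\quad L_{ii}=1 .
$$

A *hybrid layer* applies an SSD layer and then an LSA layer. We write $y^k_{n+1}$ for the last coordinate of the query after $k$ hybrid layers.

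## 4 One Layer Mamba-2

We first make a layer whose only appreciable interaction is from example $t$ to the query. For $t\in[n]$ and $\delta>0$, put $g_t=1$, $g_{n+1}=\delta^2$, and $g_j=\delta$ for all other $j$. Let $F_{t,\delta}$ be the hybrid layer with

$$
a_i=g_{i-1}/g_i,\qquad S=-n\eta\delta^2\operatorname{diag}(I_d,0),\qquad P=Q=0 .
$$

**Lemma 4.1** (One layer updates only the query). *The map $F_{t,\delta}(Z)$ is polynomial in $(\delta,Z)$. At $\delta=0$ this polynomial fixes the context tokens and applies to the query the map*

$$
T_t(z)=z-\eta\langle x_t,x\rangle z_t,\qquad z=(x;y).
$$

*Proof.* The gates telescope to $L_{ji}=g_j/g_i$, so the layer is

$$
z_i\mapsto z_i-\eta\sum_{j\le i}\frac{\delta^2g_j}{g_i}\,\langle x_j,x_i\rangle\,z_j .
$$

The weight $\delta^2g_j/g_i$ is $1$ for $(j,i)=(t,n+1)$, and is $\delta$, $\delta^2$ or $\delta^3$ for every other pair. $\square$

## 5 Hybrid Mamba Performs SGD

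### 5.1 The main theorem

**Theorem 5.1** (In-context SGD). *Fix a depth $l\ge1$, indices $t_0,\dots,t_{l-1}\in[n]$, a step size $\eta\in\mathbb R$, and $R,\epsilon>0$. There is an $l$-layer hybrid model such that, on every $R$-bounded prompt, its prediction satisfies*

$$
-y^l_{n+1}=\langle w_l,x_{n+1}\rangle
$$

*for an $\epsilon$-SGD sequence $w_0,\dots,w_l$. Moreover, $\|w_l-\bar w_l\|\le\epsilon$.*

*Proof.* Apply $F_{t_{l-1},\delta}$ first, then $F_{t_{l-2},\delta}$, and so on down to $F_{t_0,\delta}$.

Let $\phi_w(z)=\langle w,x\rangle-y$ be the residual of $w$ on $z=(x;y)$. It is linear in $z$, and $\nabla\mathcal L_t(w)=\phi_w(z_t)\,x_t$. Hence

$$
\phi_w(T_tz)=\phi_w(z)-\eta\,\phi_w(z_t)\langle x_t,x\rangle=\phi_{w-\eta\nabla\mathcal L_t(w)}(z). \tag{1}
$$

By Lemma 4.1, $y^l_{n+1}$ is a polynomial in $(\delta,Z)$. At $\delta=0$, applying (1) $l$ times gives

$$
-y^l_{n+1}=\phi_0(T_{t_0}\cdots T_{t_{l-1}}z_{n+1})=\phi_{\bar w_l}(z_{n+1})=\langle\bar w_l,x_{n+1}\rangle .
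$$

So the polynomial $-y^l_{n+1}-\langle\bar w_l,x_{n+1}\rangle$ vanishes at $\delta=0$. It also vanishes at $x_{n+1}=0$, because a zero token stays zero. Each of its monomials therefore contains $\delta$ and a coordinate of $x_{n+1}$, which means that

$$
-y^l_{n+1}=\langle\bar w_l+\delta\,r(\delta,Z),\,x_{n+1}\rangle
$$

for a vector $r$ of polynomials. This vector is bounded over $\delta\in[0,1]$ and $R$-bounded $Z$, so one small $\delta>0$ makes $\|\delta r\|\le\epsilon$ for all these prompts. Take $w_k=\bar w_k$ for $k<l$ and $w_l=\bar w_l+\delta r$. $\square$

**Remark 5.1** (Mini-batches). Setting $g_j=1$ for all $j$ in a batch $B\subseteq[n]$ replaces $T_t$ by $z\mapsto z-\eta\sum_{t\in B}\langle x_t,x\rangle z_t$. Identity (1) then holds for the loss $\sum_{t\in B}\mathcal L_t$, so the same proof covers mini-batch SGD and full gradient descent.

These gates also give Theorem 5.2 of the source, which packs $K$ steps on one batch into one layer by letting $S$ depend on the context. Absorb the normalization of the loss into $\eta$. The $K$-th iterate is then $H\sum_{t\in B}y_tx_t$, where $H$ is the symmetric matrix

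$$
H=\eta\sum_{k=0}^{K-1}\Big(I-\eta\sum_{t\in B}x_tx_t^\top\Big)^k .
$$

With $S=n\delta^2\operatorname{diag}(H,0)$, one layer outputs $y^1_{n+1}=\langle H\sum_{j\le n}g_jy_jx_j,\,x_{n+1}\rangle$. The vector in this inner product is within $O(\delta)$ of the iterate.

### 5.2 The sign and the intermediate layers

Two points in the wording of the source need comment.

The first is the sign. The source prints $y^l_{n+1}=+\langle w_l,x_{n+1}\rangle$. Its proof ends with $y_i^l=y_i^0+\langle\theta_l,x_i\rangle$ and $w_l=-\theta_l$, which gives the standard minus sign used in Theorem 5.1.

The second is the role of $l$. We fix $l$ before choosing the parameters, in line with the source's description of an $l$-layer model that simulates $l$ steps. One could instead ask a single model to display $w_k$ at every layer $k$. The source argues layer by layer, but only when $\eta\le\epsilon$: it requires $\sum_j|1-L_{ji}|\le n\epsilon$, sets $L_{ti}=1+\eta n$, and concludes with an error $O(\epsilon)$. The next result covers that regime, with the printed sign and at all layers at once.

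**Corollary 5.2** (All layers, with the printed sign). *Fix $l$, the indices $t_k$, and $R,\eta>0$. There is an $l$-layer hybrid model such that every $R$-bounded prompt has an $\epsilon$-SGD sequence with $y^k_{n+1}=\langle w_k,x_{n+1}\rangle$ for all $k\le l$. Here $\epsilon=\min\{R^2\eta,\,C\eta^2\}$, and $C$ depends only on $l$ and $R$.*

In this reading, some restriction on $\epsilon$ is unavoidable, whichever sign is used and however long the prompt is.

**Proposition 5.3** (The depth must be fixed first). *Let $d\ge2$, $R,\eta>0$ and $\sigma\in\{1,-1\}$. There is an $\epsilon>0$ such that, for any $n$ and any $t_0\ne t_1$, no hybrid model has the following property: every noiseless $R$-bounded prompt has an $\epsilon$-SGD sequence with $y^k_{n+1}=\sigma\langle w_k,x_{n+1}\rangle$ for both $k=1$ and $k=2$.*

The corollary comes from visiting the examples forwards. The proposition holds because a layer that singles out one example must erase some queries. Both are proved in appendix A, and neither is needed for Theorem 5.1.

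**Discussion.** Our proof avoids two gaps in the source's argument. That argument makes its key–query block $B_l$ small to control the features, then omits $B_l$ from the leading term of the label update. Its mask also need not have the product form $a_{j+1}\cdots a_i$. Our mask has that form. Causality is no obstacle in later epochs, since information only has to flow into the last token.

Like the source, we use mask entries larger than $1$. Its definition allows them, while practical Mamba-2 layers keep their gates in $[0,1]$. We do not settle whether the minus sign in the readout of Theorem 5.1 can be removed when $\eta$ is fixed and $\epsilon$ is arbitrarily small.

## 6 Conclusion

An SSD layer that acts only on the query performs a transposed SGD step, and $l$ such layers in reverse order compute the prediction of the $l$-th iterate. This proves the hybrid theorem without cancelling any change in the features. It also shows that, in the source's model, Mamba-2 can express multi-step SGD without attention. Whether training finds these parameters is a separate question.

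## A Appendix

*Proof of Corollary 5.2.* The model with $S=P=0$ in every layer attains $\epsilon=R^2\eta$, with $w_k=0$ and $\epsilon_k=-\eta y_{t_k}x_{t_k}$. Taking $C\ge R^2$, it remains to attain $C\eta^2$ when $\eta\le1$.

Apply $F_{t_0,\delta},\dots,F_{t_{l-1},\delta}$ in this order, with $-\eta$ in place of $\eta$. The first $k$ layers form the model of Theorem 5.1 for step size $-\eta$ and indices $t_{k-1},\dots,t_0$. The last exact iterate of that run is $-\eta\sum_{s<k}y_{t_s}x_{t_s}+O(\eta^2)$, with a constant depending only on $l$ and $R$.

Choose $\delta$ small enough to give accuracy $\eta^2$ for every $k\le l$. Then $y^k_{n+1}=\langle w_k,x_{n+1}\rangle$, where $w_0=0$ and

$$
w_k=\eta\sum_{s<k}y_{t_s}x_{t_s}+O(\eta^2).
$$

Since $w_k=O(\eta)$, both $w_{k+1}-w_k$ and $-\eta\nabla\mathcal L_{t_k}(w_k)$ equal $\eta y_{t_k}x_{t_k}+O(\eta^2)$. $\square$

*Proof of Proposition 5.3.* Suppose there is a sequence of such models with $\epsilon\to0$. All limits are along this sequence, in which $n,t_0,t_1$ may vary. Use the subscripts $j=1,2$ for the positions $t_0,t_1$, and consider the prompts

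$$
x_j=u_je_1+v_je_2,\qquad y_j=v_j,\qquad x_{n+1}=se_1,
$$

with all other tokens zero. They are noiseless, with $w=e_2$.

*The limiting outputs.* For $k=1,2$, the output $\sigma y^k_{n+1}$ is a polynomial in $(u,v,s)$ of degree at most $3^4$. It converges to $\langle\bar w_k,x_{n+1}\rangle$ uniformly near the origin. Since the degree is bounded, its coefficients converge too. Let $f_k(u,v)$ be its coefficient of $s$. Then

$$
f_1\to\eta u_1v_1,\qquad f_2-f_1\to\eta u_2\big(v_2-\eta v_1(u_1u_2+v_1v_2)\big) \tag{2}
$$

coefficientwise, and hence uniformly on bounded subsets of $\mathbb C^4$.

*The first layer.* Let $L,S,P,Q$ be its parameters. Put $c_j=L_{j,n+1}/n$ and write $z_j^\top Se_1=\alpha u_j+\beta v_j$, where $\alpha$ and $\beta$ do not depend on $j$. The first SSD layer sends the query to $s\zeta+O(s^3)$, where

$$
\zeta(u,v)=e_1+\sum_{j=1}^2c_j(\alpha u_j+\beta v_j)\,z_j .
$$

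Every later SSD or LSA layer multiplies the query by a matrix of polynomials in $(u,v,s)$. Therefore $f_1$ and $f_2$ vanish at every complex zero of $\zeta$.

The quadratic part of $\sigma f_1$ is

$$
\sum_{j=1}^2\Big[c_j(\alpha u_j+\beta v_j)v_j+\tfrac1n(z_j^\top Qe_1)(e_{d+1}^\top Pz_j)\Big].
$$

The LSA term is the same quadratic form in $(u_j,v_j)$ for both $j$. Subtract the coefficient of $u_2v_2$ from that of $u_1v_1$, and the coefficient of $v_2^2$ from that of $v_1^2$. By (2),

$$
(c_1-c_2)\alpha\to\sigma\eta,\qquad (c_1-c_2)\beta\to0 .
$$

So eventually $\alpha\neq0$. With $\lambda_j=\alpha c_j$ and $\rho=\beta/\alpha$, we have $\lambda_1-\lambda_2\to\sigma\eta$ and $\rho\to0$.

*An erased query.* Choose $p_1,p_2\in\mathbb C$ with $p_1^2=-p_2^2=1/(\lambda_2-\lambda_1)$. Choose a unit vector $v\in\mathbb C^2$ with $\sum_j\lambda_jp_jv_j=0$, and put $u_j=p_j-\rho v_j$. Since $z_j=u_je_1+v_j(e_2+e_{d+1})$,

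$$
\zeta=e_1+\sum_j\lambda_jp_jz_j=\Big(1+\sum_j\lambda_jp_j^2\Big)e_1=0 .
$$

Thus $f_1=f_2=0$ at these points. The points are bounded and $|u_j|^2\to1/\eta$. A subsequence therefore converges to a point with $u_1u_2\ne0$ and $\|v\|=1$, at which both limits in (2) vanish. The first forces $v_1=0$, and the second then forces $v_2=0$. This contradicts $\|v\|=1$. $\square$
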